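\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds for diagonal-plus-Toeplitz preconditioning of weights-based finite elements: from weak clustering to the count of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruni Bruno, Semplice and Serra-Capizzano precondition finite elements with freely placed nodes (weights) by a diagonally scaled block circulant matrix, and prove a weak spectral cluster at one. We determine how far this can be improved when the nodes, the diagonal scaling and a block Toeplitz middle factor may all be chosen freely. Consider $-\nabla\cdot(b\nabla u)$ on the unit cube of $\R^d$, with $b$ positive and $C^2$, on uniform meshes with fixed degree and nodes, and put $q=\Delta\sqrt b/\sqrt b$. We count the eigenvalues outside $[e^{-\eps},e^{\eps}]$ and take upper limits, first as the mesh size and then as $\eps$ tends to zero. For $d\ge2$ the least attainable coefficient of $\eps^{-d/2}$ in this count is exactly $(2\pi)^{-d}\omega_d\min_\mu\int|q-\mu|^{d/2}$, where $\omega_d$ is the volume of the unit ball. It does not depend on the degree or the nodes. For $d=1$ the same value is optimal within a factor $8$, and can be beaten. The original onedimensional preconditioner has order $\eps^{-1}$ outliers instead of $\eps^{-1/2}$, for all nodes, if the degree is at least two and $b$ is not constant. On randomly perturbed onedimensional meshes, by contrast, the plain Strang preconditioner already gives the narrowest spectral interval possible in the class.
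\end{abstract}

\noindent\textbf{\textit{Keywords:}} Finite elements, weight selection, block Toeplitz matrices, preconditioning, spectral clustering, Weyl asymptotics

\noindent{\bf AMS subject classifications} 65F08, 65N30, 15A18, 47B35, 35P20

\section{Introduction}

A preconditioner is usually judged by how many eigenvalues it leaves away from one. Bounding this number from above requires the study of one matrix-sequence. Knowing whether a better preconditioner of the same kind exists requires a lower bound over a whole class. We prove such bounds for the problem
\[
\begin{cases}-\nabla\cdot(b\nabla u)=f&\text{in }\Omega=(0,1)^d,\\ u=0&\text{on }\partial\Omega.\end{cases}
\]

Our starting point is the work of Bruni Bruno, Semplice and Serra-Capizzano \cite{BSS}. For $d=1$ they use $n$ elements of degree $r$, whose degrees of freedom, the \emph{weights}, are evaluations at adjustable nodes. They precondition the stiffness matrix $A_n$ by $D_nS_nD_n$, where $S_n$ is the corrected Strang block circulant and $D_n$ samples $\sqrt b$ once per element. GLT theory then gives a weak cluster at one, that is, $o(n)$ outliers. They test the method with a smooth coefficient, on a graded mesh, and on randomly perturbed meshes, which their theory does not cover.

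Three ingredients could be changed: the weights, the diagonal factor and the middle factor. We free all three. The preconditioner is any matrix $D^*TD$ with $D$ diagonal and $T$ positive definite and block Toeplitz. We assume no smoothness, sign or bound for $D$, and $T$ may be dense and need not have a generating function.

Upper bounds in this class have a long history. Concus and Golub \cite{CG} introduced the scaling by $\sqrt b$ together with a shifted Laplacian. Weak clusters, and strong clusters for regular coefficients, were proved for diagonal-plus-Toeplitz preconditioners in \cite{ST00,ST03}; see \cite{RST} for finite elements. For a given operator preconditioner, superlinear rates are linked to compact operators and Laplace eigenvalues in \cite{AK,FKLR}. The negative results known to us are of two kinds. Greenbaum \cite{Gr} keeps the Laplacian as middle factor and shows that diagonal scaling is asymptotically useless for the condition number of a onedimensional problem with a discontinuous coefficient. The barriers of \cite{STy,NSV} concern multilevel matrices and algebras diagonalized by one unitary transform. Neither kind covers products $D^*TD$ with both factors free.

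For positive $b\in C^2(\overline\Omega)$ define
\begin{equation}\label{eq:Theta}
q\doteq\frac{\Delta\sqrt b}{\sqrt b},\qquad c_d\doteq\frac{\omega_d}{(2\pi)^d},\qquad
\Theta(b)\doteq c_d\min_{\mu\in\R}\int_\Omega|q-\mu|^{d/2},
\end{equation}
where $\omega_d$ is the volume of the unit ball. Fix the degree and the weights, and use uniform meshes. For a sequence of preconditioners $P_n$, let $\cN(\eps)$ be the upper limit, as $n\to\infty$, of the number of eigenvalues of $P_n^{-1}A_n$ outside $[e^{-\eps},e^\eps]$. Our main result (Theorem \ref{thm:sharp} with Proposition \ref{prop:upper}) is
\begin{equation}\label{eq:main}
\min_{\{P_n=D_n^*T_nD_n\}_n}\ \limsup_{\eps\to0}\ \eps^{d/2}\,\cN(\eps)=\Theta(b)\qquad\text{for } d\ge2 .
\end{equation}
The minimum is attained by the Concus--Golub preconditioner, with a correction of bounded rank, when the shift is a minimizer in \eqref{eq:Theta}. That half follows from classical arguments; the new part is the lower bound. We also prove the following.
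\begin{itemize}
\item For every $d\ge1$ the lower bound holds up to a factor depending only on $d$, even if the preconditioner is chosen in dependence of $\eps$ (Theorem \ref{thm:order}). For $d=1$ the factor is $8$, and the equality in \eqref{eq:main} can fail (Proposition \ref{prop:oned}).
\item For $d=1$ and $r\ge2$ the preconditioner of \cite{BSS} satisfies $\eps\,\cN(\eps)\to\pi^{-1}\sqrt{\gamma-1}\int_0^1|b'/b|$, where $\gamma$ is a corner entry of the local stiffness matrix. For all weights, $\sqrt{\gamma-1}\ge(r-1)/\sqrt{2r-1}$ (Theorem \ref{thm:block}).
\item Take $d=1$, $b=1$ and the random meshes of \cite{BSS}, with independent uniform perturbations of relative size $\theta<1$. With high probability, every interval with endpoint ratio a fixed number below $(1+\theta)/(1-\theta)$ misses at least $cn$ eigenvalues, for all weights and all $D^*TD$. The Strang preconditioner attains this threshold up to $O(1)$ outliers (Theorem \ref{thm:random}).
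\end{itemize}

The lower bounds rest on one observation. A matrix $D^*TD$ is invariant under translations conjugated by $D$, and these commute with modulations up to a phase. If $D^*TD$ is close to $A_n$, the conjugated translations nearly preserve the energy. Applying this to modulated functions shows that they nearly preserve the mass too. They must then nearly preserve the Dirichlet eigenvalues of $-\Delta+q$ on small cubes, which is impossible between cubes where $q$ differs enough.

Section \ref{sec:fem} fixes the discretization and the class of preconditioners, and Section \ref{sec:tools} collects the tools. The lower bounds are proved in Section \ref{sec:lower} and matched in Section \ref{sec:opt}. Section \ref{sec:tests} treats the three test problems of \cite{BSS}, and Section \ref{sec:end} lists what remains open.

\section{Weights-based FEM and preconditioners}\label{sec:fem}

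\subsection{Weights and stiffness matrix}

Fix $r\ge1$ and reference nodes $0=\xi_0<\xi_1<\dots<\xi_r=1$. Divide $\Omega$ into $n^d$ cubic elements of side $h=1/n$. Let $X_n\subset H^1_0(\Omega)$ be the complex space of continuous functions that have degree at most $r$ in each variable on every element. The weights are the evaluations at the images of $\{\xi_0,\dots,\xi_r\}^d$ in the elements. We identify $u\in X_n$ with its vector of values at the nodes in $\Omega$, and write $I_n$ for nodal interpolation.

Except in Section \ref{sec:random}, $b\in C^2(\overline\Omega)$ is positive, $w\doteq\sqrt b$, and constants may depend on $d$, $b$, $r$ and the nodes. Put
\[
a(u,v)\doteq\int_\Omega b\,\nabla u\cdot\nabla\bar v,\qquad a(u)=\|u\|_a^2\doteq a(u,u),\qquad \|u\|_b^2\doteq\int_\Omega b|u|^2 .
\]
The stiffness matrix is defined by $u^*A_nu=a(u)$. Integrating $|\nabla(wu)|^2=b|\nabla u|^2+\nabla w\cdot\nabla(w|u|^2)$ by parts gives the Liouville identity
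\begin{equation}\label{eq:liouville}
a(u)=\int_\Omega|\nabla v|^2+q|v|^2,\qquad \|u\|_b^2=\int_\Omega|v|^2,\qquad v=wu,\quad u\in H^1_0(\Omega).
\end{equation}
We also need the superapproximation property, which goes back to \cite{NS}.

\begin{lemma}\label{lem:super}
If $\phi\in C^2(\overline\Omega)$, then $\|I_n(\phi u)-\phi u\|_a\le C_\phi h\|u\|_a$ for all $u\in X_n$.
\end{lemma}
\begin{proof}
On an element $E$ let $\phi_E,u_E$ be the mean values and $g=(\phi-\phi_E)(u-u_E)$. Then $I_n(\phi u)-\phi u=u_E(I_n\phi-\phi)+(I_ng-g)$. In the maximum norm on $E$,
\[
\|\nabla(I_n\phi-\phi)\|_\infty\le Ch,\qquad \|\nabla(I_ng-g)\|_\infty\le C\|\nabla g\|_\infty\le Ch\|\nabla u\|_\infty .
\]
Use the equivalence of norms for polynomials on the reference element, sum over $E$, and apply Poincar\'e's inequality.
\end{proof}

\subsection{The class of preconditioners}

A matrix $T$ indexed by the nodes in $\Omega$ is called \emph{block Toeplitz} if $T_{z+s,z'+s}=T_{z,z'}$ whenever $s\in h\Z^d$ and the four nodes lie in $\Omega$.

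\begin{definition}
The class $\cD_n$ consists of all matrices $P=D^*TD$ with $D$ diagonal and invertible, and $T$ Hermitian positive definite and block Toeplitz. We write $p(u)\doteq u^*Pu$.
\end{definition}

\begin{remark}\label{rem:border}
In \cite{BSS} a fictitious unknown is added, so that a block circulant of order $nr$ can be used. Deleting its row and column gives $A_n$ and a member of $\cD_n$, up to a common scalar factor. By interlacing, the bordered pair has at least as many eigenvalues outside a given interval, and at most two more. Our lower bounds and asymptotic formulae therefore apply to it as well.
\end{remark}

\section{Spectral tools}\label{sec:tools}

\subsection{Clustering and classical inequalities}

\begin{definition}
For $\eps>0$, let $N(P,\eps)$ be the number of eigenvalues of $P^{-1}A_n$ outside $[e^{-\eps},e^\eps]$. For a sequence $\{P_n\}_n$ put $\cN(\eps)\doteq\limsup_{n\to\infty}N(P_n,\eps)$.
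\end{definition}

A strong cluster at one means that $\cN(\eps)<\infty$ for all $\eps>0$. A weak cluster means only that $N(P_n,\eps)=o(\dim X_n)$.

Unless otherwise stated, function spaces carry the inner product $a$, and Hermitian forms are identified with selfadjoint operators. Thus $N(P,\eps)$ is also the number of eigenvalues of $p$ outside $[e^{-\eps},e^\eps]$. Singular values $s_j$ are listed in nonincreasing order. Besides the min-max principle we use the following facts; see \cite{BS} for the first and \cite{Bh} for the others.
\begin{enumerate}
\item[\textbf{F1.}] (Weyl's law.) If $V\in C(\overline\Omega)$ is real, the form $\int Vb|u|^2$ on $H^1_0(\Omega)$ has $(c_d\int V_+^{d/2}+o(1))\,t^{-d/2}$ eigenvalues above $t$, as $t\to0^+$. The Dirichlet eigenvalues of $-\Delta$ on a cube $W$ satisfy $\Lambda_j^{-d/2}\sim c_d|W|/j$.
\item[\textbf{F2.}] If $k$ is a Hermitian form, $e_1,\dots,e_l$ are orthonormal and $\nu\ge1$, then $\sum_{j\le l}|k(e_j)|^\nu\le\sum_{j\le l}s_j(k)^\nu$.
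\item[\textbf{F3.}] One has $|\tr(HY)|\le\sum_js_j(H)s_j(Y)$ and $s_{j+R}(HY)\le s_{R+1}(H)s_j(Y)$. If $H$ is Hermitian with positive part $H_+$ and $Y\ge0$, then $\tr(HY)\le\sum_js_j(H_+)s_j(Y)$.
\item[\textbf{F4.}] (Ky Fan.) In any finite dimensional inner product space, the sum of the values of a Hermitian form on $l$ orthonormal vectors is at least the sum of its $l$ smallest eigenvalues.
\end{enumerate}

\subsection{Windows, translations and modulations}

$\bullet$ \textbf{Windows.} A \emph{window} is an open cube $W\subset\Omega$ whose closure is a union of elements. Let $X_n(W)$ be the space of functions in $X_n$ that vanish outside $W$. It is spanned by the basis functions with nodes in $W$, so every diagonal matrix preserves it. Disjoint windows give orthogonal spaces.

Let $\lambda_1(W)\le\lambda_2(W)\le\cdots$ be the eigenvalues of $a$ relative to $\|\cdot\|_b^2$ on $X_n(W)$. Suppose that windows $W_n$ converge to a cube $W$, meaning that their corners converge. Let $\Lambda_j$ be as in \textbf{F1}, and let $\underline q_W$, $\overline q_W$ be the infimum and supremum of $q$ on $W$. For each fixed $j$,
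\begin{equation}\label{eq:local}
\Lambda_j+\underline q_W-o(1)\le\lambda_j(W_n)\le\Lambda_j+\overline q_W+o(1)\qquad(n\to\infty).
\end{equation}
Both bounds follow from \eqref{eq:liouville} and the min-max principle. For the upper one, use interpolants of smooth functions with compact support in $W$.

\medskip\noindent$\bullet$ \textbf{Translations.} Given $P=D^*TD\in\cD_n$ and $s\in h\Z^d$, define
\[
U_s\doteq D^{-1}\tau_sD,\qquad \tau_su\doteq u(\cdot-s),
\]
on the functions of $X_n$ that vanish outside $\Omega\cap(\Omega-s)$. Since $T$ is block Toeplitz,
\begin{equation}\label{eq:invariance}
p(U_su)=p(u).
\end{equation}
If $W$ and $W+s$ are windows, $U_s$ maps $X_n(W)$ bijectively onto $X_n(W+s)$. We call the pair $(W,W+s)$ \emph{$\eps$-good} if
\[
e^{-2\eps}a(u)\le a(U_su)\le e^{2\eps}a(u)\qquad\text{for all }u\in X_n(W),
\]
and \emph{$\eps$-bad} otherwise. Since $U_s^{-1}=U_{-s}$, the notion is symmetric in the two windows.

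\begin{lemma}\label{lem:windows}
Fix $P\in\cD_n$ and $s\in h\Z^d$. Among pairwise disjoint windows $W\subset\Omega\cap(\Omega-s)$, at most $2N(P,\eps)$ give an $\eps$-bad pair $(W,W+s)$. This holds for any measurable coefficient bounded between positive constants.
\end{lemma}
\begin{proof}
Let $N=N(P,\eps)$. There are subspaces $V_+,V_-$ of $X_n$, with codimensions adding up to $N$, such that $a\le e^\eps p$ on $V_+$ and $p\le e^\eps a$ on $V_-$. Suppose that $N+1$ of the windows support functions $u_i$ with $a(U_su_i)>e^{2\eps}a(u_i)$. The $u_i$ are orthogonal, and so are the $U_su_i$. Hence every nonzero combination $u$ of the $u_i$ satisfies the same strict inequality. Some such combination has $u\in V_-$ and $U_su\in V_+$. Then \eqref{eq:invariance} gives
\[
a(U_su)\le e^\eps p(U_su)=e^\eps p(u)\le e^{2\eps}a(u),
\]
a contradiction. In the same way, the lower inequality fails on at most $N$ windows.
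\end{proof}

\noindent$\bullet$ \textbf{Modulations.} For $\eta>0$ let $J_\eta u\doteq I_n(e^{i\eta x_1}u)$. This is a diagonal matrix, and comparing nodal values gives
\begin{equation}\label{eq:commute}
J_\eta U_s=e^{i\eta s_1}U_sJ_\eta ,
\end{equation}
whatever $D$ is. By Lemma \ref{lem:super}, with $\mathbf e_1$ the first coordinate vector,
\begin{equation}\label{eq:modulate}
\bigl\|\eta^{-1}\nabla J_\eta u-i\,e^{i\eta x_1}u\,\mathbf e_1\bigr\|_b\le(\eta^{-1}+C_\eta h)\|u\|_a,\qquad u\in X_n .
\end{equation}
In particular $\eta^{-1}\|J_\eta u\|_a$ differs from $\|u\|_b$ by at most the right-hand side. The idea of testing an unknown diagonal scaling with a diagonal unitary matrix appears, for sign matrices, in \cite{FS}.

\section{Lower bounds on the number of outliers}\label{sec:lower}

\subsection{The order of growth in every dimension}

In the first bound the preconditioner may depend on $\eps$.

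\begin{theorem}\label{thm:order}
Let $d\ge1$ and let $b\in C^2(\overline\Omega)$ be positive. For every fixed degree and nodes,
\[
\liminf_{\eps\to0}\ \eps^{d/2}\,\liminf_{n\to\infty}\ \min_{P\in\cD_n}N(P,\eps)\ \ge\ \frac{\Theta(b)}{2^{d+1}d^{d/2}\omega_d}.
\]
For $d=1$ the right-hand side is $\Theta(b)/8$.
\end{theorem}
\begin{proof}
Fix $s\in(-1,1)^d$ and $s_n\in h\Z^d$ with $s_n\to s$. Put $\Omega_s=\Omega\cap(\Omega-s)$. Let $W$ be a cube of side $\ell$ with closure in $\Omega_s$, and let $W_n\to W$ be windows.

Suppose that for infinitely many $n$ some $P\in\cD_n$ makes $(W_n,W_n+s_n)$ an $\eps$-good pair. Let $u_n$ be an eigenfunction for $\lambda_1(W_n)$ with $\|u_n\|_b=1$, and write $U=U_{s_n}$. Both $u_n$ and $Uu_n$ are bounded in energy, and \eqref{eq:commute} gives
\[
\|J_\eta Uu_n\|_a=\|UJ_\eta u_n\|_a\ge e^{-\eps}\|J_\eta u_n\|_a .
\]
Divide by $\eta$, use \eqref{eq:modulate}, and let first $n$ and then $\eta$ tend to infinity. This yields $\liminf\|Uu_n\|_b\ge e^{-\eps}$. Therefore
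\[
\lambda_1(W_n+s_n)\le a(Uu_n)/\|Uu_n\|_b^2\le e^{4\eps}\lambda_1(W_n)+o(1).
\]
The two windows can be exchanged. By \eqref{eq:local} with $\Lambda_1=d\pi^2/\ell^2$, we obtain
\begin{equation}\label{eq:necessary}
\operatorname{dist}\bigl(q(W),q(W+s)\bigr)\le(e^{4\eps}-1)\bigl(d\pi^2\ell^{-2}+\|q\|_\infty\bigr).
\end{equation}
So if \eqref{eq:necessary} fails, the pair is $\eps$-bad for all large $n$ and all $P\in\cD_n$.

Take finitely many disjoint closed cubes $Q_i\subset\Omega_s$ and numbers $0<t_i<\operatorname{dist}(q(Q_i),q(Q_i+s))$. For $\ell=\ell_i\doteq2\pi\sqrt{d\eps/t_i}$, the right-hand side of \eqref{eq:necessary} tends to $t_i$ as $\eps\to0$. Hence, for small $\eps$, \eqref{eq:necessary} fails for every cube of side $\ell_i$ in $Q_i$. There are $(1-o(1))|Q_i|\ell_i^{-d}$ such cubes with disjoint closures. If $K_*$ denotes the left-hand side of the theorem, Lemma \ref{lem:windows} gives
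\[
2K_*\ge(2\pi)^{-d}d^{-d/2}\sum_i|Q_i|\,t_i^{d/2}.
\]
Since $q$ is continuous, the sum can be made arbitrarily close to $\int_{\Omega_s}|q(x+s)-q(x)|^{d/2}dx$. Averaging over $s\in(-1,1)^d$ gives
\[
2K_*\ge2^{-d}(2\pi)^{-d}d^{-d/2}\int_\Omega\int_\Omega|q(y)-q(x)|^{d/2}\,dy\,dx .
\]
The inner integral is at least $\Theta(b)/c_d$ for every $x$.
\end{proof}

\subsection{The sharp constant for $d\ge2$}

The previous proof uses one eigenvalue per window. To obtain the exact constant we use all of them, through logarithmic means of the kind that define the Dixmier trace \cite{Co}.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and let $b\in C^2(\overline\Omega)$ be positive. For every fixed degree and nodes, and every sequence $P_n\in\cD_n$,
\[
\limsup_{\eps\to0}\ \eps^{d/2}\,\cN(\eps)\ge\Theta(b).
\]
\end{theorem}
\begin{proof}
Put $\nu=d/2\ge1$, call the left-hand side $K$, and assume $K<\infty$. Then $N_0\doteq\cN(1)$ is finite. Write
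\[
p_n=a+k_n+f_n ,
\]
where $f_n$ is the part of $p_n-a$ on the eigenvectors of $p_n$ with eigenvalues outside $[e^{-1},e]$. Then $\|k_n\|\le2$, and $\operatorname{rank}f_n\le N_0$ for large $n$. No bound on $\|f_n\|$ is available.

If $K'>K$ and $j$ is large, then $\eps=(K'/j)^{1/\nu}$ satisfies $\cN(\eps)<j$, so $s_j(k_n)\le e^\eps-1$ for large $n$. Consequently
\begin{equation}\label{eq:decay}
\limsup_{n\to\infty}s_j(k_n)^\nu\le\frac{K+o(1)}{j}\qquad(j\to\infty).
\end{equation}

\emph{Step 1: choice of windows.} Fix $m\ge1$. Consider the $m^d$ disjoint windows
\[
W_n=h\lfloor n/m\rfloor\bigl(\mathbf i+(0,1)^d\bigr),\qquad \mathbf i\in\{0,\dots,m-1\}^d .
\]
They converge to cubes $W$ of side $1/m$ that tile $\Omega$, and we label them by these cubes. Fewer than $(2m)^d$ translations occur between them. By Lemma \ref{lem:windows}, at most $2N_0(2m)^d$ ordered pairs are $1$-bad. Hence some window forms a $1$-good pair with all but at most $2^{d+1}N_0$ of the windows. Let $G$ be the set of its good partners. Since $U_sU_{s'}=U_{s+s'}$, any two members of $G$ form a $2$-good pair. We pass to a subsequence of $n$ along which $G$ is constant.

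\emph{Step 2: the share of each window.} For $W\in G$ let $\kappa^\pm_{j,n}(W)$ be the $j$-th largest positive eigenvalue of the restriction of $\pm k_n$ to $X_n(W_n)$, or $0$ if there is none. Along a further subsequence, $\kappa^\pm_{j,n}(W)\to\kappa^\pm_j(W)\in[0,2]$ for all $j$ and $W$. The corresponding eigenvectors, over all windows and both signs, form an orthonormal system. By \textbf{F2} and \eqref{eq:decay},
\[
\sum_{W\in G}\sum_{\pm}\sum_{j\le J}\kappa_j^\pm(W)^\nu\le\limsup_{n\to\infty}\sum_{j\le2m^dJ}s_j(k_n)^\nu\le(K+o(1))\log J .
\]
Let $\Lambda_j$ be the Dirichlet eigenvalues of a cube of side $1/m$. By \textbf{F1},
\[
S_J\doteq\sum_{j\le J}\Lambda_j^{-\nu}\sim c_dm^{-d}\log J .
\]
We may therefore choose a sequence $J\to\infty$ along which all the limits
\[
\alpha^\pm_W\doteq\lim_J\Bigl(S_J^{-1}\sum_{j\le J}\kappa_j^\pm(W)^\nu\Bigr)^{1/\nu}
\]
exist. They satisfy
\begin{equation}\label{eq:budget}
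c_dm^{-d}\sum_{W\in G}\bigl((\alpha_W^+)^\nu+(\alpha_W^-)^\nu\bigr)\le K .
\end{equation}
In the next three steps we show that
\begin{equation}\label{eq:key}
\underline q_{W'}-\overline q_W\le\alpha^+_W+\alpha^-_{W'}\qquad\text{for all }W,W'\in G .
\end{equation}

\emph{Step 3: the translations preserve the mass.} Fix $W,W'\in G$, and let $U:X_n(W_n)\to X_n(W_n')$ be the corresponding map $U_s$. By Step 1, $\|U\|\le e^2$. By \eqref{eq:invariance}, the form $\delta_n\doteq U^*U-I$ satisfies
\begin{equation}\label{eq:delta}
\delta_n(u)=a(Uu)-a(u)=k_n(u)-k_n(Uu)+\rho_n(u),
\end{equation}
where $\rho_n(u)=f_n(u)-f_n(Uu)$ has rank at most $2N_0$. The norms $\|\rho_n\|$ are bounded, because those of all other terms in \eqref{eq:delta} are. Moreover $\|\delta_n\|\le e^4$. By \eqref{eq:decay} and \eqref{eq:delta}, for each $\sigma>0$ there is $R_\sigma$ such that, for large $n$, at most $R_\sigma$ singular values of $\delta_n$ exceed $\sigma$.

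We claim that
\begin{equation}\label{eq:mass}
\|Uu_n\|_b^2-\|u_n\|_b^2\to0\qquad\text{whenever }u_n\in X_n(W_n),\ \|u_n\|_a=O(1).
\end{equation}
Fix an integer $L$ and put $g_\eta=\eta^{-1}J_\eta u_n$ for $\eta=L,2L,\dots,L^2$. For $n$ large in terms of $L$, \eqref{eq:commute} and \eqref{eq:modulate} give
\[
\delta_n(g_\eta)=\|Uu_n\|_b^2-\|u_n\|_b^2+O(1/L),\qquad
a(g_\eta,g_{\eta'})=\int_\Omega b|u_n|^2e^{i(\eta-\eta')x_1}+O(1/L),
\]
with constants independent of $L$. For $\eta\ne\eta'$ the integral is $O(1/L)$, by an integration by parts. So the Gram matrix of the $L$ functions $g_\eta$ has norm at most a constant $C$. The operator $Z=\sum_\eta a(\cdot,g_\eta)g_\eta$ has the same norm and rank at most $L$. By \textbf{F3},
\[
\Bigl|\sum_\eta\delta_n(g_\eta)\Bigr|=|\tr(\delta_nZ)|\le C(e^4R_\sigma+\sigma L).
\]
Divide by $L$, and let $n\to\infty$, $L\to\infty$, $\sigma\to0$, in this order. This proves \eqref{eq:mass}.

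\emph{Step 4: a trace, from below.} Put $t=\underline q_{W'}-\overline q_W$ and fix $J$. Let $\phi_1,\dots,\phi_J\in X_n(W_n)$ be eigenfunctions for $\lambda_1(W_n),\dots,\lambda_J(W_n)$, orthonormal for $\|\cdot\|_b$. By \eqref{eq:mass} and polarization, the Gram matrix of the $U\phi_j$ for $\|\cdot\|_b$ tends to the identity. These functions are bounded in energy, so orthonormalizing them changes their energies by $o(1)$. By \textbf{F4} and \eqref{eq:local}, for each $l\le J$,
\[
\sum_{j\le l}\delta_n(\phi_j)\ge\sum_{j\le l}\bigl(\lambda_j(W_n')-\lambda_j(W_n)\bigr)-o(1)\ge lt-o(1).
\]
Let $Y=\sum_{j\le J}\Lambda_j^{-\nu}a(\cdot,\phi_j)\phi_j$. The numbers $\Lambda_j^{-\nu}$ are positive and nonincreasing, so summation by parts gives
\begin{equation}\label{eq:below}
\tr(\delta_nY)=\sum_{j\le J}\Lambda_j^{-\nu}\delta_n(\phi_j)\ge tS_J-o(1)\qquad(n\to\infty).
\end{equation}

\emph{Step 5: the same trace, from above.} The nonzero eigenvalues of $Y$ are $\Lambda_j^{-\nu}\lambda_j(W_n)$, $j\le J$. The sequence $y_j\doteq\Lambda_j^{-\nu}(\Lambda_j+\|q\|_\infty+1)$ is nonincreasing, since $\nu\ge1$. Hence $s_j(Y)\le y_j$ for large $n$. As $s_{R_\sigma+1}(U)^2\le1+\sigma$, \textbf{F3} applied to $UY^{1/2}$ gives
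\[
s_{j+R_\sigma}(UYU^*)\le(1+\sigma)y_j .
\]
Both $Y$ and $UYU^*$ have rank $J$ and norm at most $e^4y_1$. Applying \textbf{F3} to each of the three terms in \eqref{eq:delta}, we get
\[
\tr(\delta_nY)\le\sum_{j\le J}y_j\kappa^+_{j,n}(W)+(1+\sigma)\sum_{j\le J}y_j\kappa^-_{j,n}(W')+C_\sigma .
\]
Here $C_\sigma$ accounts for $\rho_n$ and for the first $R_\sigma$ singular values of $UYU^*$; it is independent of $n$ and $J$. Let $n\to\infty$ and use \eqref{eq:below}. Since $y_j\le(1+\sigma)\Lambda_j^{1-\nu}$ for all but finitely many $j$,
\[
tS_J\le(1+\sigma)^2\sum_{j\le J}\Lambda_j^{1-\nu}\bigl(\kappa_j^+(W)+\kappa_j^-(W')\bigr)+C_\sigma' .
\]
H\"older's inequality gives $\sum_{j\le J}\Lambda_j^{1-\nu}\kappa_j\le S_J^{1-1/\nu}(\sum_{j\le J}\kappa_j^\nu)^{1/\nu}$. Divide by $S_J$, let $J\to\infty$ along the chosen sequence, and then let $\sigma\to0$. This proves \eqref{eq:key}.

\emph{Step 6: the shift.} By \eqref{eq:key} there is $\mu\in\R$ with
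\[
\underline q_W-\alpha_W^-\le\mu\le\overline q_W+\alpha_W^+\qquad\text{for all }W\in G .
\]
Let $o_m$ be the largest oscillation of $q$ on a cube of side $1/m$. Then $|q-\mu|\le o_m+\max\{\alpha_W^+,\alpha_W^-\}$ on each $W\in G$. This remains true if $\mu$ is replaced by the nearest point of $[\min q,\max q]$. By \eqref{eq:budget},
\[
K\ge c_d\sum_{W\in G}\int_W\bigl(|q-\mu|-o_m\bigr)_+^\nu .
\]
The cubes outside $G$ have total volume at most $2^{d+1}N_0m^{-d}$, and $o_m\to0$. Letting $m\to\infty$ gives $K\ge\Theta(b)$.
\end{proof}

\section{Optimization of the preconditioner}\label{sec:opt}

\subsection{A preconditioner attaining the bound}

We use the scaling and shift of \cite{CG}, with a correction of Strang type that keeps the matrix positive definite. Let $\hat v_{\mathbf j}=\int_\Omega v\,e^{-2\pi i\mathbf j\cdot x}$ and, for $\mu\in\R$, put
\[
t_\mu(v)\doteq\sum_{\mathbf j\in\Z^d}\max\{4\pi^2|\mathbf j|^2+\mu,\,1\}\,|\hat v_{\mathbf j}|^2 .
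\]
On $H_0^1(\Omega)$ this form is equivalent to the squared $H^1$ norm. It differs from $\int|\nabla v|^2+\mu|v|^2$ by a form of rank $R(\mu)\doteq\#\{\mathbf j:4\pi^2|\mathbf j|^2+\mu<1\}$. It is translation invariant, so its matrix $T_n^\mu$ on $X_n$ is block Toeplitz. Let $D_n$ be the diagonal matrix of the values of $\sqrt b$ \emph{at the nodes}.

\begin{proposition}\label{prop:upper}
Let $d\ge1$ and let $b\in C^2(\overline\Omega)$ be positive. For every fixed degree and nodes, the sequence $P_n=D_nT_n^\mu D_n$ satisfies
\[
\limsup_{\eps\to0}\ \eps^{d/2}\cN(\eps)\le c_d\int_\Omega|q-\mu|^{d/2}.
\]
If $q\equiv\mu$, then $\cN(\eps)\le R(\mu)$ for all $\eps>0$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:super}, $p_n(u)=t_\mu(I_n(wu))=(1+O(h))\,t_\mu(wu)$ uniformly on $X_n$. So for every $\eps'<\eps$, the min-max principle bounds $\cN(\eps)$ by the number of eigenvalues outside $[e^{-\eps'},e^{\eps'}]$ of the form $u\mapsto t_\mu(wu)$ on $H^1_0(\Omega)$. By \eqref{eq:liouville} this form equals $a(u)+\int(\mu-q)b|u|^2$ plus a form of rank $R(\mu)$. This gives the second claim. For the first, apply \textbf{F1} with $V=\pm(\mu-q)$.
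\end{proof}

Together with Theorem \ref{thm:sharp}, this proves \eqref{eq:main}. Together with Theorem \ref{thm:order}, it shows in every dimension that $\cN(\eps)$ can be kept bounded as $\eps\to0$ if and only if $q$ is constant.

\begin{remark}
For $d=2$ the best shift is a median of $q$. For $d=1$ the matrix of $t_\mu$ on the periodic finite element space is block circulant. By Remark \ref{rem:border} it can replace $S_n$ in \cite{BSS} and be inverted by the FFT. For $d\ge2$ the middle factor is a constant coefficient Dirichlet matrix plus a matrix of bounded rank. It is not a circulant, so there is no conflict with \cite{STy}.
\end{remark}

\subsection{The onedimensional exception}

The proof of Theorem \ref{thm:sharp} needs $d/2\ge1$. The restriction is necessary.

\begin{proposition}\label{prop:oned}
For $d=1$ there is a positive $b\in C^2[0,1]$ such that, for every fixed degree and nodes, some sequence $P_n\in\cD_n$ has $\limsup_{\eps\to0}\sqrt\eps\,\cN(\eps)<\Theta(b)$.
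\end{proposition}
\begin{proof}
Let $q_0$ equal $1,0,2$ on the three thirds of $[0,1]$. Let $q$ be continuous, with $0\le q\le2$ and $q=q_0$ at distance more than $\delta$ from $\{\frac13,\frac23\}$. Solve $w''=qw$, $w(0)=1$, $w'(0)=0$, and put $b=w^2\ge1$. The minimum of $|\mu|^{1/2}+|1-\mu|^{1/2}+|2-\mu|^{1/2}$ is $2$, so $\Theta(b)\to2/(3\pi)$ as $\delta\to0$.

Extend functions by zero, and replace $t_\mu$ in the previous proof by
\[
t(v)=\int_\R|v'|^2-2\sqrt2\,\re\int_\R v(x)\,\overline{v(x+\tfrac23)}\,dx .
\]
This form is translation invariant. It is coercive on $H^1_0(0,1)$, since $2\sqrt2<\pi^2$. With $v=wu$ and $g(x)=v(x)+\sqrt2\,v(x+\frac23)$,
\[
a(u)-t(v)=\int_0^{1/3}|g|^2+\int_0^1(q-q_0)|v|^2,\qquad \int_0^{1/3}|g'|^2\le3a(u).
\]
The Neumann eigenvalues of $(0,\frac13)$ are $(3\pi j)^2$, $j\ge0$. Hence the form $\int_0^{1/3}|g|^2$ has at most $1+\sqrt3/(3\pi\sqrt\eps)$ eigenvalues above $\eps$. By \textbf{F1}, applied to a continuous majorant of $|q-q_0|$, the other form has $O(\sqrt{\delta/\eps})$ eigenvalues of modulus above $\delta\eps$ as $\eps\to0$. Thus
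\[
\limsup_{\eps\to0}\sqrt\eps\,\cN(\eps)\le\frac{\sqrt3}{3\pi}+O(\sqrt\delta),
\]
which is less than $\Theta(b)$ for small $\delta$.
\end{proof}

\section{The onedimensional test problems}\label{sec:tests}

From now on $d=1$ and $x_k=kh$.

\subsection{Non-constant coefficients}

After the deletion described in Remark \ref{rem:border}, the preconditioner of \cite{BSS} has the form
\begin{equation}\label{eq:BSS}
p_n(u)=\int_0^1|(Du)'|^2+\text{a nonnegative form of rank one}.
\end{equation}
Here $D$ multiplies the values at all nodes in $(x_{k-1},x_k]$ by $w_k\doteq w(x_k-h/2)$. Put
\[
\ell_0(x)\doteq\prod_{i=1}^r\Bigl(1-\frac x{\xi_i}\Bigr),\qquad\gamma\doteq\int_0^1|\ell_0'|^2 .
\]
Attaching the left vertex to each block instead gives the mirror image, and the same $\gamma$ for symmetric nodes.

\begin{theorem}\label{thm:block}
Let $r\ge2$ and let $b\in C^2[0,1]$ be positive. For every fixed choice of nodes, the preconditioners \eqref{eq:BSS} give a strong cluster at one, and
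\[
\lim_{\eps\to0}\eps\,\cN(\eps)=\frac{\sqrt{\gamma-1}}{\pi}\int_0^1\frac{|b'|}{b},\qquad\text{where}\quad\sqrt{\gamma-1}\ge\frac{r-1}{\sqrt{2r-1}} .
\]
\end{theorem}
\begin{proof}
On $[0,\xi_1)$ the function $\ell_0$ decreases from $1$ to $0$, and $\prod_i(\xi_i-x)\le\ell_0(x)$. The inequality between the arithmetic and geometric means gives $-\ell_0'=\ell_0\sum_i(\xi_i-x)^{-1}\ge r\ell_0^{1-1/r}$ there. Hence $\gamma\ge\int_0^1ry^{1-1/r}dy=r^2/(2r-1)$, which is the bound on $\gamma$.

Write $-\ell_0'=1+\chi$, so that $\int_0^1\chi=0$ and $\int_0^1\chi^2=\gamma-1$. Let $\chi_n(x)=\chi(nx-k+1)$ on the $k$-th element. On that element
\[
Du=w_ku-(w_k-w_{k-1})\,u(x_{k-1})\,\ell_0(nx-k+1),
\]
the last term being absent for $k=1$. Therefore $(Du)'=wu'+w'u(1+\chi_n)$, up to an error $O(h\|u\|_a)$ in $L^2$. Since $\re\int b'u'\bar u=-\frac12\int b''|u|^2$, squaring gives
\begin{equation}\label{eq:expand}
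\int_0^1|(Du)'|^2-a(u)=\re\int_0^1b'\chi_nu'\bar u+O(\|u\|_b^2)+O(h\|u\|_a^2).
\end{equation}

Decompose $u'=u_1'+g\chi_n/\sqrt{\gamma-1}+\psi$. Here $u_1$ is the piecewise linear interpolant of $u$, $g$ is piecewise constant, and on each element $\psi$ is a polynomial of degree less than $r$ orthogonal to $1$ and $\chi_n$. The three components vary independently. Freezing $b$, $b'$ and $u$ on each element gives
\begin{align*}
a(u)&=(1+O(h))\bigl(\|u_1\|_a^2+\|g\|_b^2+\|\psi\|_b^2\bigr),\\
\re\int_0^1b'\chi_nu'\bar u&=\sqrt{\gamma-1}\,\re\int_0^1b'g\,\bar u_1+O(h\|u\|_a^2).
\end{align*}
Let $F:(H^1_0,\|\cdot\|_a)\to(L^2,\|\cdot\|_b)$ be the compact operator $Fu=(b'/b)u$. Let $F_n$ be its compression from the piecewise linear to the piecewise constant functions. Relative to $\|u_1\|_a^2+\|g\|_b^2+\|\psi\|_b^2$, the form $\sqrt{\gamma-1}\re\int b'g\bar u_1$ has the nonzero eigenvalues $\pm\frac12\sqrt{\gamma-1}\,s_j(F_n)$. By compactness, $s_j(F_n)\to s_j(F)$ uniformly in $j$. By \textbf{F1} with $V=(b'/b)^2$,
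\[
2\,\#\Bigl\{j:\tfrac12\sqrt{\gamma-1}\,s_j(F)>\eps\Bigr\}=\frac1\eps\Bigl(\frac{\sqrt{\gamma-1}}\pi\int_0^1\frac{|b'|}b+o(1)\Bigr).
\]

It remains to discard the other terms. The $O(h)$ terms vanish as $n\to\infty$, and the rank one term changes the count by $O(1)$. For fixed $\sigma>0$, \textbf{F1} shows that the term $O(\|u\|_b^2)$ in \eqref{eq:expand} has modulus at most $\sigma\eps\,a(u)$ on a subspace of codimension $O((\sigma\eps)^{-1/2})$, uniformly in $n$. The min-max principle gives the claim, on letting $\eps\to0$ and then $\sigma\to0$.
\end{proof}

For the test coefficient $b=1+x^2$ of \cite{BSS} and $r\ge2$, we get $\cN(\eps)\sim\sqrt{\gamma-1}\,\log2/(\pi\eps)$. Here $q=(1+x^2)^{-2}$ is not constant, so the best possible order is exactly $\eps^{-1/2}$. Sampling $\sqrt b$ at the nodes attains this order, while no choice of weights in \eqref{eq:BSS} does.

\begin{remark}
For $r=3$ and nodes $\{0,\xi,1-\xi,1\}$, the local matrix in \cite{BSS} gives $\gamma-1=2/(15\xi^2(1-\xi)^2)$. This equals $2.7$ for equispaced nodes and about $3.15$ for the value $\xi=0.29$ selected there. In the limit of Theorem \ref{thm:block}, with $b$ not constant, those weights therefore leave more outliers than equispaced ones.
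\end{remark}

\subsection{Graded meshes}

Let the vertices be $g(x_k)$, where $g\in C^3[0,1]$ fixes the endpoints and $g'>0$. Pull the problem back by the piecewise linear interpolant of $g$. This gives the uniform mesh and a coefficient converging uniformly to $\widetilde b=(b\circ g)/g'$. The stiffness form thus differs from that of $\widetilde b$ by a factor $1+o(1)$. Hence Theorem \ref{thm:order}, Proposition \ref{prop:upper} and Theorem \ref{thm:block} hold with $\widetilde b$ in place of $b$.

The test in \cite{BSS} has $b=1$ and $g(x)=(e^x-1)/(e-1)$. Then $\widetilde b$ is a multiple of $e^{-x}$ and $q\equiv\frac14$. For $r\ge2$ the preconditioner \eqref{eq:BSS} has $\cN(\eps)\sim\sqrt{\gamma-1}/(\pi\eps)$. The one in Proposition \ref{prop:upper}, with $\mu=\frac14$, has $\cN(\eps)\le1$ for every $\eps>0$.

\subsection{Random meshes}\label{sec:random}

Let $b=1$ and $0<\theta<1$. As in \cite{BSS}, move each interior vertex $x_k$ to $x_k+\theta h\zeta_k$. We take the $\zeta_k$ independent and uniform on $(-\frac12,\frac12)$. The $k$-th element then has length $hl_k$, with $1-\theta<l_k<1+\theta$. Pulled back to the uniform mesh, the stiffness form is
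\[
a(u)=\sum_k\frac1{l_k}\int_{x_{k-1}}^{x_k}|u'|^2 .
\]
Preconditioning with the stiffness matrix of the uniform mesh puts all eigenvalues in $[\frac1{1+\theta},\frac1{1-\theta}]$. The Strang preconditioner does the same up to $O(1)$ outliers. A diagonal factor adapted to the realized mesh might be expected to narrow this interval, but it cannot.

\begin{theorem}\label{thm:random}
Let $1<\varrho<(1+\theta)/(1-\theta)$. There are $c>0$ and $n_0$, depending only on $\theta$ and $\varrho$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$. For every degree, every choice of nodes, every $P\in\cD_n$ and every $t>0$, at least $cn$ eigenvalues of $P^{-1}A_n$ lie outside $[t,\varrho t]$.
\end{theorem}
\begin{proof}
Since $\cD_n$ is closed under positive multiples, it suffices to bound $N(P,\eps)$ for $e^{2\eps}=\varrho$. Consider an $\eps$-good pair of windows, each with $2m$ elements, $m\ge2$. Number the vertices of each from $-m$ to $m$. Let $l_k$ and $l_k'$ be the relative lengths of the elements between vertices $k-1$ and $k$ in the two windows. Put
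\[
E(u)=\sum_k|u_k-u_{k-1}|^2/l_k,\qquad E'(u)=\sum_k|u_k-u_{k-1}|^2/l_k' .
\]
The least energy of a function in the first window with vertex values $u_k$ is $nE(u)$, and likewise in the second. The bijection $U_s$ multiplies the vertex values by certain nonzero numbers $z_k$. Minimizing over the remaining nodal values gives
\begin{equation}\label{eq:vertex}
\varrho^{-1}E(u)\le E'(zu)\le\varrho E(u)\qquad\text{whenever }u_{\pm m}=0 .
\end{equation}
The degree and the nodes no longer appear. The constants below depend only on $\theta$.

Take $u_k=1-|k|/m$ and $v=zu$. Then $E(u)=O(1/m)$, so $E'(v)=O(1/m)$ and $|v_1-v_{-1}|=O(m^{-1/2})$. Now apply \eqref{eq:vertex} to $u$ cut off to $k\ge1$, and to $u$ cut off to $k\le-1$. All elements except the one at the cut contribute $O(1/m)$ in total, on both sides. Hence
\[
|v_1|^2\le\varrho\,\frac{l_1'}{l_1}+O(1/m),\qquad |v_{-1}|^2\ge\varrho^{-1}\frac{l_0'}{l_0}-O(1/m).
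\]
Every $\eps$-good pair therefore satisfies
\begin{equation}\label{eq:ratio}
\frac{l_1}{l_0}\cdot\frac{l_0'}{l_1'}\le\varrho^2+Cm^{-1/2}.
\end{equation}

Fix $m$ so large that the right-hand side is less than $(1+\theta)^2/(1-\theta)^2$. The left-hand side depends only on the three central perturbations of each window. It tends to $(1+\theta)^2/(1-\theta)^2$ when these tend to $(\frac12,-\frac12,\frac12)$ in the first window and to $(-\frac12,\frac12,-\frac12)$ in the second. So \eqref{eq:ratio} fails with a probability $\pi_0>0$ independent of $n$.

Take $M=\lfloor n/(4m)\rfloor$ consecutive windows starting at $0$, and pair them with their translates by $s=2mMh$. The failures of \eqref{eq:ratio} for these pairs are independent. By Hoeffding's inequality, at least $\pi_0M/2$ of them occur with probability at least $1-e^{-\pi_0^2M/2}$. This event depends only on the mesh. On it, Lemma \ref{lem:windows} gives $N(P,\eps)\ge\pi_0M/4$ for every degree, all nodes and all $P\in\cD_n$.
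\end{proof}

\section{Conclusions}\label{sec:end}

For positive $C^2$ coefficients on uniform meshes, the best cluster available from a diagonally scaled block Toeplitz matrix is governed by the distance of $\Delta\sqrt b/\sqrt b$ from the constants. For $d\ge2$ we found the exact leading coefficient, and it is the same for all degrees and weights. The three onedimensional tests of \cite{BSS} fall into three regimes. The least possible number of outliers is bounded on the exponentially graded mesh, has order $\eps^{-1/2}$ for $b=1+x^2$, and is at least proportional to $n$ on random meshes below the threshold of Theorem \ref{thm:random}.

Some questions remain. For $d=1$ the optimal coefficient is only located between $\Theta(b)/8$ and $\Theta(b)$. For $d\ge2$ we do not know the exact coefficient when the preconditioner may depend on $\eps$. Finally, our lower bounds count eigenvalues. Turning them into lower bounds on conjugate gradient iterations would also require information on how the outliers are spread.

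\end{document}
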